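# LOCAL ANALYSIS OF COMPLEX MAXIMUM LIKELIHOOD ICA WITH PROPORTIONALLY MANY I.I.D. CIRCULAR SOURCES: EXACT LIMITS AND A STABILITY CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical stability and accuracy results for maximum likelihood (ML) independent component analysis (ICA) fix the number $N$ of sources and let the number $T$ of samples grow. We derive their counterparts when $N/T$ tends to a positive constant, for independent, identically distributed circular sources with an exponential moment and a smooth Lipschitz score. The $N^2$ likelihood equations reduce to three scalar equations, and stability to one inequality $\Lambda<1$. Every admissible solution with $\Lambda<1$ describes an approximate equilibrium of the natural gradient update whose limiting Hessian spectrum is positive. The spectral gap closes at $\Lambda=1$. If the sources also satisfy a log-Sobolev inequality and the classical stability conditions, and $N/T$ is below a constant, then the update has an exact, stable equilibrium near the separating solution, and the scalar equations give its limiting error exactly.

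***Index Terms***— Independent component analysis, Maximum likelihood, Local stability, High-dimensional asymptotics, Free probability

## 1. INTRODUCTION

In complex ICA, one observes $T$ samples of $\mathbf x=\mathbf A\mathbf s$, where $\mathbf s$ holds $N$ independent sources, and seeks a matrix $\mathbf W$ that undoes the mixing. Two results support the use of ML for this task. Li and Adalı [1], extending Amari *et al.* [2], found when the separating solution is a stable equilibrium of the averaged natural gradient update. Large-sample theory then identifies the error with the Cramér–Rao bound [3].

Both results need the sample likelihood to be close to its expectation. When $T$ is a constant multiple of $N$, there are only a constant number of scalar observations per parameter. It is then unclear whether a stable equilibrium survives, and how accurate it is.

Work on many sources has mostly concerned orders of magnitude. Auddy and Yuan [4] show, for real sources, that an estimator of exponential cost needs only $T$ of order $N$. Their distributional results concern another estimator and need $T\gtrsim N^2$. Sample bounds for other algorithms and models are stated in [5], [6], and high-dimensional learning dynamics are studied in [7], [8]. Exact proportional limits are known for convex regression [9], [10], where the unknown is a vector. In ICA, the unknown is a full matrix, the cost is nonconvex, and the sources act as both regressors and noise.

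In this paper, we obtain exact limits for ML ICA with i.i.d. circular sources and smooth scores. To our knowledge, none were available for the ICA likelihood in this regime. Theorem 1 gives approximate equilibria and their stability condition. Theorem 2 gives an exact local optimum, under a concentration assumption and for $N/T$ below a constant. As in [1], the analysis is local and does not address initialization.

The proof alternates an entrywise map and a singular value map, each with its mean derivative removed. This device comes from orthogonal and vector approximate message passing [11], [12], and was used with sparse and low-rank denoisers in [13]. The convergence argument follows Bolthausen [14]. The proofs in [12], [14] rely on a Haar or Gaussian matrix, which ICA does not supply. We use graph matrices [15] instead, in the spirit of the diagram method of [16]. This extends the Gaussian equivalence of [17] to repeated entrywise and spectral operations on one data matrix.

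## 2. WIRTINGER DERIVATIVES, SINGULAR VALUE MAPS AND GAUSSIAN MATRICES

In this section, we collect the standard facts that we need. We write $\|\cdot\|$ for the operator norm and $\langle\mathbf B,\mathbf B'\rangle=\mathrm{tr}(\mathbf B'^H\mathbf B)$. For real-linear maps, self-adjointness refers to $\mathrm{Re}\langle\cdot,\cdot\rangle$.

Let $G:\mathbb C\to\mathbb R$ depend only on $|y|$, and define the Wirtinger derivatives
$$\varphi=\frac{\partial G}{\partial y^*},\qquad \theta=\frac{\partial^2G}{\partial y\,\partial y^*},\qquad \eta=\frac{\partial^2G}{\partial y^2}.$$
The score $\varphi$ is $\psi^*$ in [1]. Its real derivative $D\varphi:e\mapsto\theta e+\eta^*e^*$ is self-adjoint, with eigenvalues $\theta\pm|\eta|$.

For an $N\times N$ matrix $\mathbf R$, let $h(\mathbf R)$ be obtained by applying $h$ to the singular values $r_i$. If $h$ is odd and $C^1$ with bounded derivative, this map is Lipschitz in the Frobenius norm. Its derivative is self-adjoint, with the $2N^2$ eigenvalues
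$$\frac{h(r_i)-h(r_j)}{r_i-r_j},\qquad \frac{h(r_i)+h(r_j)}{r_i+r_j},\tag{1}$$
read as derivatives when a denominator vanishes. This follows from the Daleckii–Krein formula [18] for the Hermitian dilation of $\mathbf R$.

Let $\mathbf g,\mathbf g'\in\mathbb R^n$ be centered and jointly Gaussian, with covariances $c\mathbf I$ and cross-covariance $\rho c\mathbf I$. For Lipschitz $\Phi$, the Hermite expansion and $1-\rho^j\le j(1-\rho)$ give
$$E\|\Phi(\mathbf g)-\Phi(\mathbf g')\|^2\le \tfrac1nE\|D\Phi(\mathbf g)\|_F^2\;E\|\mathbf g-\mathbf g'\|^2.\tag{2}$$

Throughout, $N/T\to\gamma\in(0,1)$. Let $\mathbf C_0$ be the sample covariance of $T$ standard circular Gaussian vectors in $\mathbb C^N$, and let $\mathbf V$ be an independent $N\times N$ standard circular Gaussian matrix. For $b>0$ and $\omega\ge0$, the singular values of
$$\mathbf R_0=b\,\mathbf C_0^{1/2}+\omega\mathbf V/\sqrt T$$
have a compactly supported limit law $\nu$, computed in [19]. Its support excludes zero if
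$$\gamma<b^2/(b^2+\omega^2).\tag{3}$$
Indeed, the free limit of $\mathbf C_0^{-1/2}\mathbf V/\sqrt T$ is $R$-diagonal, so its spectral radius equals its $L^2$ norm $\sqrt{\gamma/(1-\gamma)}$ [20].

## 3. COMPLEX ML ICA WITH PROPORTIONALLY MANY SOURCES

Let $\mathbf S$ be the $N\times T$ source matrix and let $\mathbf A$ be invertible. We assume the following.

**(A1)** The entries of $\mathbf S$ are independent copies of a strictly circular variable $s$, with $E|s|^2=1$ and $Ee^{\epsilon|s|}<\infty$ for some $\epsilon>0$.

**(A2)** $G$ is $C^3$, with bounded second and third derivatives.

Put $\mathbf M=\mathbf W\mathbf A$ and $\mathbf Y=\mathbf M\mathbf S$. Up to a constant, the negative log-likelihood for the model density $e^{-G}$ is
$$L(\mathbf M)=\frac1T\sum_{i,t}G(Y_{it})-\log|\det\mathbf M|^2.$$
The model density may differ from the true one. The batch form of the update in [1] is
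$$\Delta\mathbf W=\mu\,[\mathbf I-\varphi(\mathbf Y)\mathbf Y^H/T]\,\mathbf W.\tag{4}$$
The second-order term of $L(\mathbf M+\mathbf E)$ is
$$H_{\mathbf M}(\mathbf E)=\tfrac1T\mathrm{Re}\langle\mathbf E\mathbf S,D\varphi(\mathbf Y)[\mathbf E\mathbf S]\rangle+\mathrm{Re}\,\mathrm{tr}\big((\mathbf E\mathbf M^{-1})^2\big),\tag{5}$$
where $D\varphi$ acts entrywise. By the *Hessian spectrum* we mean the $2N^2$ eigenvalues of (5) relative to the form $\|\mathbf E\mathbf S\|_F^2/T$, that is, in whitened coordinates.

We now define the scalar system. Its unknowns are $a>0$, $b>0$ and $\omega\ge0$, subject to (3). Let
$$h(r)=\frac{r+\sqrt{r^2+4a}}{2a},$$
the positive root $x$ of $ax-1/x=r$. Let $x,x'$ be independent copies of $h(r)$ with $r\sim\nu$, and let $\kappa=\pm1/(xx')$ with a fair random sign. Then $a+\kappa$ is bounded below by a positive constant, and the quotients in (1) take the form $1/(a+\kappa)$. Set
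$$\chi=\gamma E\frac1{a+\kappa},\qquad m=\frac{aEx^2-1-\chi\omega^2}{b},\qquad \sigma^2=Ex^2-m^2-\chi^2\omega^2.\tag{6}$$
The Appendix shows that $\sigma^2\ge0$.

We call $(a,b,\omega)$ *admissible* if, in addition, $1-\chi(a-\theta\pm|\eta|)$ is bounded below on $\mathbb C$ by a positive constant. The equation
$$y-\chi\,(ay-\varphi(y))=u\tag{7}$$
then has a unique solution $y(u)$, which is Lipschitz, because its left side is the gradient of a strongly convex function. Write $f(u)=ay(u)-\varphi(y(u))$.

Take $u=(m-\chi b)s+\sigma z$, where $z$ is standard circular Gaussian and independent of $s$. With $y=y(u)$ and another fair sign, let
$$d=\theta(y)\pm|\eta(y)|,\qquad \tau=\frac{a-d}{1-\chi(a-d)}.$$
Thus $\tau$ is a random eigenvalue of $Df(u)$. The system is
$$E\tau=0,\qquad b=E\{f(u)s^*\},\qquad \omega^2=E|f(u)|^2-b^2.\tag{8}$$

## 4. STABILITY AND ACCURACY OF THE FINITE-SAMPLE UPDATE

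The stability indicator is
$$\Lambda=\Lambda_1\Lambda_2,\qquad \Lambda_1=E\tau^2,\qquad \Lambda_2=\gamma E(a+\kappa)^{-2}-\chi^2.\tag{9}$$
Let $\pi$ be the law with $R$-transform $R_d(\gamma w)+R_\kappa(w)$, where $R_d$ and $R_\kappa$ are the $R$-transforms of $d$ and $\kappa$. The accuracy is described by the Gaussian model $\mathbf M_0=h(\mathbf R_0)\mathbf C_0^{-1/2}$, through
$$m_0=\lim\tfrac1N\mathrm{tr}\,\mathbf M_0,\qquad q_0=\lim\tfrac1N\|\mathbf M_0\|_F^2.$$

**Theorem 1** *Assume (A1) and (A2), and let $(a,b,\omega)$ be an admissible solution of (8) with $\Lambda<1$. There are random matrices $\mathbf M$, with $\|\mathbf M\|$ and $\|\mathbf M^{-1}\|$ bounded with probability tending to one, for which the following limits hold in probability.*

*(i) $\frac1N\|\mathbf I-\varphi(\mathbf Y)\mathbf Y^H/T\|_F^2\to0$.*

*(ii) The empirical law of the pairs $(S_{it},Y_{it})$ converges to the law of $(s,y)$ in quadratic Wasserstein distance. Moreover, $\frac1N\sum_i|M_{ii}-m_0|^2\to0$ and $\frac1N\|\mathbf M\|_F^2\to q_0$.*

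*(iii) The empirical law of the Hessian spectrum converges to $\pi$, and the lower edge of the support of $\pi$ is positive.*

*For an admissible solution with $\Lambda=1$, the lower edge of $\pi$ is zero.*

Theorem 1 leaves room for a small gradient and for $o(N^2)$ negative eigenvalues. To remove both, we add an assumption.

**(A3)** The law of $s$ satisfies a log-Sobolev inequality, and
$$E\{\varphi(s)s^*\}=1,\qquad \delta:=E\theta(s)>1,\qquad v:=E\{|s|^2\theta(s)\}>0.$$

The displayed relations are the stationarity and stability conditions of [1] for identical circular sources, apart from the neutral rotations of the output phases.

**Theorem 2** *Assume (A1)–(A3). There are positive constants $\gamma_0,r_0,c_0,C$ and a neighborhood $\mathcal N$ of $(\delta,\ \delta-1,\ E|\varphi(s)|^2-1)$ such that the following holds for every $\gamma\in(0,\gamma_0)$.*

*(a) With probability tending to one, (4) has exactly one equilibrium $\hat{\mathbf M}=\hat{\mathbf W}\mathbf A$ with real diagonal and $\|\hat{\mathbf M}-\mathbf I\|\le r_0$. It satisfies $\|\hat{\mathbf M}-\mathbf I\|\le C\sqrt\gamma$, and*
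$$H_{\hat{\mathbf M}}(\mathbf E)\ge c_0\|\mathbf E\|_F^2\quad\text{for all }\mathbf E\text{ with real diagonal.}$$

*(b) The system (8) has a solution with $(a,b,\omega^2)\in\mathcal N$. Every such solution is admissible, has $\Lambda<1$, and gives the limits (ii) and (iii) for $\hat{\mathbf M}$. In particular, the interference-to-signal ratio satisfies*
$$\mathrm{ISR}=\frac{\sum_{i\ne j}|\hat M_{ij}|^2}{\sum_i|\hat M_{ii}|^2}\ \longrightarrow\ \frac{q_0}{m_0^2}-1\quad\text{in probability.}\tag{10}$$

Both theorems are proved in Appendix A. The update (4) is gradient descent on $L$ in a metric that is invariant under the output phases. Hence, by (a), the phase rotations of $\hat{\mathbf M}$ form a locally attracting set for small $\mu$.

## 5. EXAMPLES

Consider first a non-Gaussian finite mixture of centered circular Gaussians, with its matched score. Its log-density is a bounded smooth perturbation of a quadratic, and (A1)–(A3) hold. Theorem 2 then describes a local maximum of the exact likelihood.

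To compare (10) with the classical theory, let $\gamma\to0$. Then $a\to\delta$, $b\to\delta-1$ and $x\to1$. By (1), $h$ divides a Hermitian perturbation of $b\mathbf I$ by $\delta+1$ and a skew-Hermitian one by $\delta-1$. Expanding $\mathbf M_0$ to first order in $\mathbf C_0-\mathbf I$ and $\mathbf V$ gives
$$\frac{q_0}{m_0^2}-1=\gamma\left[\frac1{(\delta+1)^2}+\big(E|\varphi(s)|^2-1\big)\frac{\delta^2+1}{(\delta^2-1)^2}\right]+o(\gamma).$$
For a matched score, $E|\varphi(s)|^2=\delta$, and the leading term is the Cramér–Rao value $\gamma\delta/(\delta^2-1)$ of [3]. Thus a sufficiently large constant number of samples per source brings the local ML solution within any fixed factor $1+\epsilon$ of that bound.

The same expansion gives
$$\Lambda=\gamma\,\frac{\delta^2+1}{(\delta^2-1)^2}\Big(\mathrm{Var}\,\theta(s)+E|\eta(s)|^2\Big)+o(\gamma).$$
The classical condition $\delta>1$ involves only the mean derivative of the score. The indicator $\Lambda$ weighs the fluctuations of that derivative against the margin $\delta-1$.

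The solutions of (8) cannot persist for all $\gamma<1$. Let $s$ have true score $\varphi_s$ and finite Fisher information $J=E|\varphi_s(s)|^2$. Integration by parts gives $E\{s\varphi_s^*\}=1$ and $E\{f\varphi_s^*\}=(m-\chi b)E\tau=0$. Therefore
$$b^2=|E\{f\,(s-\varphi_s/J)^*\}|^2\le(b^2+\omega^2)(1-1/J).$$
By (3), an admissible solution requires $\gamma<1-1/J$, whatever score is used.

For the circular generalized Gaussian law of shape $c$ considered in [1], (A1) holds when $c\ge1/2$, and $J=c^2\Gamma(2/c)/\Gamma(1/c)^2$. Admissible solutions then require more than $3$ samples per source at $c=1/2$, and more than $4/(4-\pi)\approx4.66$ at $c=2$. The requirement diverges as $c\to1$.

## 6. CONCLUSIONS

For i.i.d. circular sources and smooth scores, we reduced the local analysis of ML ICA at a fixed ratio $N/T$ to three scalar equations and the condition $\Lambda<1$. Under (A3) and for $N/T<\gamma_0$, they describe an exact stable equilibrium. We have not computed $\gamma_0$, and we do not know whether an exact equilibrium exists wherever Theorem 1 applies. Noncircular and nonidentical sources are not covered.

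## A. APPENDIX

### Entrywise and spectral functions of one random matrix

In this part, the entries $\mathbf s_{it}$ are i.i.d. random vectors with an exponential moment. They consist of the source and possibly further coordinates. Fix a real orthonormal polynomial basis $1,p_1,p_2,\dots$ for their law. For a matrix of any size, put $|\mathbf B|_2=\|\mathbf B\|_F/\sqrt{NT}$.

A *network* $\alpha$ is a finite simple bipartite graph with row and column vertices, two ordered terminals, and a label $p_l$, $l\ge1$, on each edge. Let $N_o$ equal $N$ or $T$ according to the type of the vertex $o$. Define
$$[\alpha]_{ij}=\prod_{o\text{ inner}}N_o^{-1/2}\ \sum\ \prod_{e\text{ edge}}p_e(\mathbf s_e),$$
where the sum runs over injective placements of the vertices that send the terminals to $i$ and $j$.

If no inner vertex is isolated, these entries are bounded in every $L^p$. Indeed, a term in an even moment vanishes unless every placed edge, and hence every placed inner vertex, occurs at least twice. The same count gives $E[\alpha]_{ij}[\alpha']_{ij}\to I(\alpha,\alpha')$ for distinct vertices $i,j$. Here $I$ counts the isomorphisms that preserve labels and terminals.

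We define four classes recursively, starting from single edges.

- A *bundle* is a parallel connection, from a row to a column, of chains and at most one edge.
- A *block* is a bundle that is neither empty nor a single chain.
- A *word* is a series connection of blocks and transposed blocks, which necessarily alternate.
- A *chain* is a word from a row to a column with at least three blocks.

The two empty words have matrices $\sqrt N\mathbf I_N$ and $\sqrt T\mathbf I_T$. The empty bundle has all entries equal to one. By induction, every inner vertex of a word lies on a simple path between its terminals. Also, no inner vertex of a block separates its terminals, and the inner vertices of a chain form a connected graph.

**Lemma 1** *(a) Let $\beta$ be a block or transposed block from $i$ to $o$. Let $\alpha=\alpha_1\alpha'$ be a word from $o$ to $j$ with first block $\alpha_1$. Up to an error with $E|\cdot|_2^2\to0$,*
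$$N_o^{-1/2}[\beta][\alpha]=[\beta\alpha]+(N_o/N_i)^{1/2}I(\beta^T,\alpha_1)[\alpha'].$$

*(b) Let $\alpha$ be a chain and $\beta$ a bundle. Up to entries that tend to zero in every $L^p$, their entrywise product is*
$$[\alpha]\circ[\beta]=[\alpha\parallel\beta]+\sum_{\alpha'\text{ chain of }\beta}I(\alpha,\alpha')[\beta\setminus\alpha'].$$

**Proof** Group the terms by the vertices that the two placements share. Expand the product of labels on each doubled edge in the basis. The constant term occurs only for equal labels, and it deletes the edge.

Call a vertex other than $i,j$ *free* if it has lost all its edges. All neighbors of a free vertex, in either factor, are shared. Summing over a free vertex gives the number of indices of its type, up to a factor $1+O(1/N)$.

Let $w$ count the shared vertices that are not free, excluding those identified from the outset. Each of them leaves an unused normalizing factor of order $N^{-1/2}$, whereas a free vertex shared by two inner vertices is neutral. Each term is therefore a network sum without isolated inner vertices, multiplied by $O(N^{(\iota-w)/2})$. Here $\iota=1$ if $o$ is free in (a), and $\iota=0$ otherwise.

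In (b), only $w=0$ matters. If one inner vertex is shared, connectivity forces all inner vertices of $\alpha$ and of one chain of $\beta$ to be free. The two chains are then matched by an isomorphism. This gives (b).

In (a), first let $i,j$ be distinct, and suppose $\iota=w=0$. A shared vertex other than $o$ would be free. Following a path in $\beta$ from it to $i$ that avoids $o$, we would find that $i$ is shared, which contradicts $w=0$. So this case gives $[\beta\alpha]$.

If $\iota=1$, every path in $\beta$ from $o$ to $i$ contains a shared vertex that is not free. Hence $w\ge1$, and only $w=1$ matters. That one vertex lies on all these paths, so it is $i$. All other vertices of $\beta$ are then free. Thus $\beta^T$ is matched with a part of $\alpha$ that meets the rest only at $i$. This part has no separating inner vertex, so it is $\alpha_1$. The vertices $o$ and $i$ contribute $N_o^{1/2}N_i^{-1/2}$, which gives the second term.

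When $i$ and $j$ coincide, diagonal entries of order one are negligible in $|\cdot|_2$. Only $\iota=1$, $w=0$ remains. This forces $\alpha\cong\beta^T$ and gives the empty word. ∎

Let $\mathcal F$ be the Hilbert completion of the complex span of words under $\lim E|\cdot|_2^2$. Its $N\times T$ part is $\mathcal B\oplus\mathcal C$, the closed spans of blocks and of chains. Call a sequence of random matrices *regular* if it can be approximated arbitrarily well, in $|\cdot|_2$ and in probability as $N\to\infty$, by finite combinations that converge in $\mathcal F$. We identify it with that limit, and write $\mathbf B\simeq\mathbf B'$ if $|\mathbf B-\mathbf B'|_2\to0$ in probability.

**Lemma 2** *Normalized inner products of regular matrices converge in probability to those in $\mathcal F$. Every element of $\mathcal B$ has a version of norm $O(\sqrt T)$.*

*Given such versions $\mathbf B_1,\dots,\mathbf B_l$, form an expression in the $\mathbf B_j/\sqrt T$ from sums, products, adjoints and continuous functions of Hermitian matrices. Then $\sqrt T$ times the expression is regular. If it is square, its normalized trace has the same limit as for jointly circular Gaussian matrices with i.i.d. entries and the same Gram matrix.*

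**Proof** Let $\mathbf B$ be a finite combination of blocks, and let $\mathbf H$ be the Hermitian dilation of $\mathbf B/\sqrt T$. The count $I$ factors over the blocks of a word, so $\mathcal F$ is a Fock space. By Lemma 1(a), left multiplication by $\mathbf H$ acts on finite combinations as a sum $\hat H$ of creation and annihilation operators. This operator is self-adjoint, with norm at most $C\|\mathbf B\|_{\mathcal F}$.

The resolvents $(\mathbf H\pm\mathrm i)^{-1}$ have norm at most one, and $\hat H\pm\mathrm i$ maps the finite combinations onto a dense set. Hence these resolvents act as $(\hat H\pm\mathrm i)^{-1}$ on all regular matrices. By the Stone–Weierstrass theorem, $g(\mathbf H)$ acts as $g(\hat H)$ for every $g\in C_0(\mathbb R)$.

Choose $g$ odd and equal to the identity on the spectrum of $\hat H$. Applying $g(\mathbf H)$ to the empty words shows that it is the dilation of a bounded version of $\mathbf B/\sqrt T$. Bounded versions can be multiplied repeatedly, so all the stated expressions are regular. Limits in $\mathcal B$ follow by approximation, since the norm bounds are uniform.

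Nonempty square words have zero diagonal. Normalized traces therefore converge to the vacuum moments of the creation and annihilation operators. These depend only on the Gram matrix, and Gaussian matrices are the special case of single edges. Finally, Lemma 1(a) expresses each word as a polynomial in bounded blocks, which gives the claim on inner products. ∎

**Lemma 3** *Let $\mathbf Z_1,\dots,\mathbf Z_l\in\mathcal C$. The empirical law of $(\mathbf s_{it},Z_{1,it},\dots,Z_{l,it})$ converges in probability, in quadratic Wasserstein distance, to that of $(\mathbf s,\mathbf z)$, where $\mathbf z$ is centered Gaussian and independent of $\mathbf s$.*

*If $g$ is continuous, has at most linear growth and satisfies $Eg(\mathbf s,\mathbf z)=0$, its entrywise application gives a regular matrix. This matrix lies in $\mathcal B$ if $g(\mathbf s,\mathbf z)$ is uncorrelated with $\mathrm{Re}\,\mathbf z$ and $\mathrm{Im}\,\mathbf z$.*

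**Proof** Lemma 1(b) is the recursion for Wick products. Thus a bundle is asymptotically its edge label times the Wick product of its chains. The average entry of a nonempty bundle has second moment $O(N^{-2})$, since two placements contribute only if their images agree. Hence all empirical moments of finitely many chains, jointly with $\mathbf s_{it}$, converge as claimed.

The limit law has an exponential moment. It is therefore determined by its moments, and polynomials are dense in its $L^2$ space. Approximating $g$ by centered polynomials proves regularity. Limits in $\mathcal C$ follow by uniform integrability of the squared entries. Under the last hypothesis, Gaussian regression shows that $g$ is uncorrelated with every chain. ∎

### Proof of Theorem 1

*Step 1: The spectral map.* Let $\mathbf C=\mathbf S\mathbf S^H/T$. With probability tending to one, its spectrum lies in a fixed compact subset of $(0,\infty)$ [21]. The matrix $\mathbf O=\mathbf C^{-1/2}\mathbf S/\sqrt T$ has orthonormal rows.

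Choose an interval $[r_-,r_+]\subset(0,\infty)$ with the support of $\nu$ in its interior. Let $\tilde h$ be odd, bounded and $C^1$ with bounded derivative, and equal to $h$ on this interval. Define the Lipschitz map
$$\mathcal T(\mathbf F)=\sqrt T\,\tilde h(\mathbf F\mathbf O^H/\sqrt T)\,\mathbf O.$$

Let $\mathbf F=b\mathbf S+\boldsymbol\Xi$, where $\boldsymbol\Xi\in\mathcal B$ is orthogonal to $\mathbf S$ and has norm $\omega$. By Lemma 2, $\mathcal T(\mathbf F)$ is regular, and we may compute its inner products as though $\mathbf S$ and $\boldsymbol\Xi$ were independent Gaussian matrices. In that model, $\mathbf F\mathbf O^H/\sqrt T$ has the law of $\mathbf R_0$.

By (1), a fraction $\gamma$ of the eigenvalues of $D\mathcal T$ have the limit law of $1/(a+\kappa)$, and the rest vanish. Their mean tends to $\chi$ and their variance to $\Lambda_2$. Gaussian integration by parts gives $\langle\mathcal T(\mathbf F),\boldsymbol\Xi\rangle_{\mathcal F}=\chi\omega^2$, the imaginary part vanishing by conjugation symmetry. Also,
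$$\|\mathcal T(\mathbf F)\|_{\mathcal F}^2=Ex^2,\qquad \langle\mathcal T(\mathbf F),\mathbf F\rangle_{\mathcal F}=E\{r\,h(r)\}=aEx^2-1.$$
Hence $\langle\mathcal T(\mathbf F),\mathbf S\rangle_{\mathcal F}=m$. An element of $\mathcal B$ orthogonal to $\mathbf S$ and $\boldsymbol\Xi$ is independent of them in the Gaussian model, so it is orthogonal to $\mathcal T(\mathbf F)$. We conclude that
$$\mathcal T(\mathbf F)\simeq m\mathbf S+\chi\boldsymbol\Xi+\mathbf Z,\qquad \mathbf Z\in\mathcal C,\quad\|\mathbf Z\|_{\mathcal F}^2=\sigma^2.\tag{11}$$
The Gaussian computation does not use (8), so it also shows that $\sigma^2\ge0$ whenever (3) holds.

*Step 2: The iteration.* Start from the combination of chains
$$Z_{0,it}=\sigma(NT)^{-1/2}\sum_{j\ne i,\ t'\ne t}S_{it'}S_{jt'}^*S_{jt},$$
put $\mathbf U_0=(m-\chi b)\mathbf S+\mathbf Z_0$, and iterate
$$\mathbf F_n=f(\mathbf U_n),\qquad \mathbf U_{n+1}=\mathcal T(\mathbf F_n)-\chi\mathbf F_n.$$
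The iteration commutes with conjugation and with a global phase rotation of $\mathbf S$. Both preserve the law of $\mathbf S$. Hence all limiting covariances of the iterates are real, and all their pseudo-covariances vanish.

We claim that, for every $n$,
$$\mathbf U_n\simeq(m-\chi b)\mathbf S+\mathbf Z_n,\qquad \mathbf F_n\simeq b\mathbf S+\boldsymbol\Xi_n,$$
where $\mathbf Z_n\in\mathcal C$ has norm $\sigma$, and $\boldsymbol\Xi_n\in\mathcal B$ has norm $\omega$ and is orthogonal to $\mathbf S$.

Suppose the first relation holds. Circularity gives $Ef(u)=0$ and $E\,Df(u)=(E\tau)\mathbf I=\mathbf 0$. By Gaussian integration by parts, $f(u)$ is uncorrelated with the real and imaginary parts of $z$. Lemma 3 and (8) give the second relation. Then (11) gives the first for $n+1$, which proves the claim.

Now apply (2) twice. Apply it first to $f$, conditionally on $s$, using Lemma 3. Apply it next to $\boldsymbol\Xi\mapsto\mathcal T(b\mathbf S+\boldsymbol\Xi)-\chi\boldsymbol\Xi$, conditionally on $\mathbf S$, in the Gaussian model of Lemma 2. In the norm of $\mathcal F$, we obtain
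$$\|\boldsymbol\Xi_{n+1}-\boldsymbol\Xi_n\|^2\le\Lambda_1\|\mathbf Z_{n+1}-\mathbf Z_n\|^2,\qquad \|\mathbf Z_{n+2}-\mathbf Z_{n+1}\|^2\le\Lambda_2\|\boldsymbol\Xi_{n+1}-\boldsymbol\Xi_n\|^2.$$
Since $\Lambda<1$, both sequences converge. Letting $n$ grow slowly enough with $N$ gives regular matrices $\mathbf U$ and $\mathbf F=f(\mathbf U)\simeq b\mathbf S+\boldsymbol\Xi$ of the same form, with
$$\mathcal T(\mathbf F)\simeq\mathbf U+\chi\mathbf F=y(\mathbf U).\tag{12}$$

*Step 3: Claims (i) and (ii).* Let $\mathbf R=\mathbf F\mathbf O^H/\sqrt T$, and obtain $\mathbf R'$ by clipping its singular values to $[r_-,r_+]$. By Lemma 2, $\|\mathbf R-\mathbf R'\|_F=o(\sqrt N)$. Set
$$\mathbf X=h(\mathbf R'),\qquad \mathbf M=\mathbf X\mathbf C^{-1/2}.$$
Then $\mathbf M$ and $\mathbf M^{-1}$ are bounded, and $\mathbf Y=\sqrt T\mathbf X\mathbf O\simeq\mathcal T(\mathbf F)$. By (12), $\varphi(\mathbf Y)\simeq a\mathbf Y-\mathbf F$. Up to $o(\sqrt N)$ in the Frobenius norm, it follows that
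$$\varphi(\mathbf Y)\mathbf Y^H/T=(a\mathbf X-\mathbf R')\mathbf X^H=\mathbf I.$$
This is (i). The first part of (ii) follows from (12) and Lemma 3. The rest follows from Lemma 2, because only the empty word contributes to the diagonal.

*Step 4: The Hessian spectrum.* On $N\times T$ matrices, define the bounded self-adjoint real-linear maps
$$\mathcal D\mathbf E=D\varphi(\mathbf Y)[\mathbf E],\qquad \mathcal P\mathbf E=\mathbf E\mathbf O^H\mathbf O,\qquad \mathcal K\mathbf E=\mathbf X^{-H}\mathbf O\,\mathbf E^H\,\mathbf X^{-H}\mathbf O.$$
By (5), the Hessian spectrum is that of $\mathcal P\mathcal D\mathcal P+\mathcal K$ on the range of $\mathcal P$. The limit law of $\mathcal D$ is that of $d$. The limit law of $\mathcal K$ on this range is that of $\kappa$.

We show that $\mathcal D$ is asymptotically free from the pair $(\mathcal P,\mathcal K)$. Adjoin to the entries of $\mathbf S$ those of an independent standard circular Gaussian matrix $\boldsymbol\Gamma$. A regular matrix $\mathbf E$ that is odd in $\boldsymbol\Gamma$ is orthogonal to every regular matrix built from $\mathbf S$ alone. Call a polynomial in our maps *centered* if its limiting normalized trace is zero. Two facts hold for such $\mathbf E$.

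First, a centered polynomial $\mathcal Q$ in $\mathcal P,\mathcal K$ sends $\mathbf E\in\mathcal B$ into $\mathcal C$. To see this, use the Gaussian model of Lemma 2, where $\mathbf E$ is independent of $\mathcal Q$. Any element of $\mathcal B$ is a multiple of $\mathbf E$ plus a remainder, and $\mathbf E$ is independent of the remainder and $\mathcal Q$ jointly. The remainder is therefore orthogonal to $\mathcal Q\mathbf E$. Moreover, $\langle\mathcal Q\mathbf E,\mathbf E\rangle_{\mathcal F}$ is the limiting normalized trace of the complex-linear part of $\mathcal Q$. It vanishes because $\mathcal Q$ is self-adjoint and centered.

Second, a centered polynomial in $\mathcal D$ sends $\mathbf E\in\mathcal C$, and also $\mathbf E=\boldsymbol\Gamma$, to an element of $\mathcal B$ orthogonal to $\boldsymbol\Gamma$. By Lemma 3, its limiting entries are $Q(y)e$, where $e$ is centered Gaussian and independent of $(s,z)$. By circularity, the mean of the symmetric $2\times2$ matrix $Q(y)$ is scalar, and centering makes it zero. Thus $Q(y)e$ is centered and uncorrelated with $z$, with $e$ and with the entry of $\boldsymbol\Gamma$. Lemma 3 gives the assertion.

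Consequently, every nonempty alternating product of centered polynomials sends $\boldsymbol\Gamma$ to a matrix orthogonal to $\boldsymbol\Gamma$. Such a product is bounded and independent of $\boldsymbol\Gamma$, so its normalized quadratic form in $\boldsymbol\Gamma$ concentrates at its normalized trace. That trace therefore tends to zero, which is freeness.

We use the compression theorem of [22]. If $\mathcal D$ is free from an algebra containing a projection $\mathcal P$ of trace $\gamma$, then, in the compressed space, $\mathcal P\mathcal D\mathcal P$ is free from the compressed algebra and has $R$-transform $R_d(\gamma w)$. The limit law is therefore $\pi$.

*Step 5: The lower edge.* To the left of the support of $d$, let $g_d(\lambda)=E(d-\lambda)^{-1}$, and let $\lambda_d$ be its inverse function. Use the same notation for $\kappa$ and $\pi$. The definition of $\pi$ says that, for small $w>0$,
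$$\lambda_\pi(w/\gamma)=\zeta(w):=\lambda_d(w)+1/w+\lambda_\kappa(w/\gamma).$$
By (6) and $E\tau=0$, we have $\lambda_\kappa(\chi/\gamma)=-a$ and $\lambda_d(\chi)=a-1/\chi$. Admissibility places these points strictly to the left of the respective supports. Hence $\zeta$ is analytic on some interval $(0,\chi+\epsilon)$, and $\zeta(\chi)=0$. Differentiating gives
$$w^2\zeta'(w)=g_d^2/g_d'+\gamma\,g_\kappa^2/g_\kappa'-1.$$
The right side tends to $\gamma$ as $w\to0$. It is nonincreasing in $w$, because $gg''\ge2g'^2$ by the Cauchy–Schwarz inequality. At $w=\chi$, it equals
$$\frac{1-\Lambda}{(1+\chi^2\Lambda_1)(1+\Lambda_2/\chi^2)}.$$

If $\Lambda\le1$, monotonicity and analyticity give $\zeta'>0$ on $(0,\chi)$. Then $\zeta^{-1}/\gamma$ continues $g_\pi$ analytically along $(-\infty,0)$. The lower edge of a support is a singular point of its Stieltjes transform, so the edge is nonnegative. If $\Lambda<1$, the continuation extends past zero, and the edge is positive. If $\Lambda=1$, then $g_\pi'$ diverges at zero, and the edge is zero. ∎

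### Proof of Theorem 2

Below, $C$ denotes constants that depend only on $G$ and the law of $s$. We fix the phases by setting
$$\tilde L(\mathbf M)=L(\mathbf M)+\sum_i(\mathrm{Im}\,M_{ii})^2.$$
Write $\tilde H$ for its second-order term and $\nabla=\partial/\partial\mathbf M^*$. Thus $\nabla L=\varphi(\mathbf M\mathbf S)\mathbf S^H/T-\mathbf M^{-H}$.

*Step 1: Convexity on a ball.* Independence, circularity and (A3) give
$$E\tilde H_{\mathbf I}(\mathbf E)\ge(\delta-1)\sum_{i\ne j}|E_{ij}|^2+2v\sum_i(\mathrm{Re}\,E_{ii})^2+\sum_i(\mathrm{Im}\,E_{ii})^2.$$
By (A2), replacing $\mathbf I$ with $\mathbf M$ changes this expectation by at most $C\|\mathbf M-\mathbf I\|\|\mathbf E\|_F^2$ when $\|\mathbf M-\mathbf I\|\le1/2$.

The random part of (5) is a sum over rows of the forms
$$\frac1T\sum_t\mathrm{Re}\big\langle\mathbf e\mathbf s_t,\ D\varphi(\mathbf m\mathbf s_t)[\mathbf e\mathbf s_t]\big\rangle,$$
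where $\mathbf s_t$ are the columns of $\mathbf S$. These columns are sub-Gaussian by (A3), so $\|\mathbf S\|\le2\sqrt T$ with high probability for small $\gamma$. We claim that, given $\epsilon>0$ and $\gamma$ small enough, with high probability these forms are within $\epsilon$ of their means for all $\|\mathbf e\|=1$ and $\|\mathbf m\|\le2$.

Clip $\mathbf e\mathbf s_t$ at modulus $K$. The summands are then bounded, and their average is Lipschitz in $(\mathbf e,\mathbf m)$. Hoeffding's inequality on a net of size $e^{O(N)}$ controls the clipped average. The clipping error is at most
$$C\Big(\frac1T\sum_t(|\mathbf e\mathbf s_t|-K)_+^2\Big)^{1/2}.$$
This is Lipschitz in $\mathbf e$, and Bernstein's inequality on a net makes it uniformly small for large $K$. The claim follows. Bernstein's inequality on a net also gives $\|\nabla\tilde L(\mathbf I)\|\le C\sqrt\gamma$.

Hence there are $r_0\le1/2$ and $c_0,C_0>0$ such that the following event $\Omega_0$ has probability tending to one:
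$$\|\mathbf S\|\le2\sqrt T,\qquad \|\nabla\tilde L(\mathbf I)\|\le C\sqrt\gamma,$$
$$c_0\|\mathbf E\|_F^2\le\tilde H_{\mathbf M}(\mathbf E)\le C_0\|\mathbf E\|_F^2\quad\text{for all }\mathbf E\text{ and all }\|\mathbf M-\mathbf I\|\le r_0.$$

*Step 2: An interior equilibrium.* Let $\mathbf M^{(0)}=\mathbf I$ and
$$\mathbf M^{(n+1)}=\mathbf M^{(n)}-C_0^{-1}\nabla\tilde L(\mathbf M^{(n)}).$$
On $\Omega_0$, this map contracts Frobenius distances within the ball by the factor $1-c_0/C_0$. We must show that the iterates stay in the ball.

We construct decreasing events $\Omega_n$, $n\le N$, invariant under permutations and phase rotations of the rows of $\mathbf S$. On $\Omega_n$, the iterates before the $n$th lie in the ball, and $\mathbf M^{(n)}$ is an $\ell/\sqrt T$-Lipschitz function of $\mathbf S$ in the Frobenius norms. The constant $\ell$ is fixed below. These properties hold for $n=0$.

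Given $\Omega_n$, summing the contracting steps gives $\|\mathbf M^{(n)}-\mathbf I\|_F^2\le C\gamma N$. By the row symmetries, every fixed unit vector $\mathbf u$ satisfies
$$E\{\|(\mathbf M^{(n)}-\mathbf I)\mathbf u\|^2\,1_{\Omega_n}\}\le C\gamma.$$
Extend $\|(\mathbf M^{(n)}-\mathbf I)\mathbf u\|$ from $\Omega_n$ to all $\mathbf S$ with the same Lipschitz constant. Its median is at most $C\sqrt\gamma$. The log-Sobolev inequality gives dimension-free Gaussian concentration for Lipschitz functions of $\mathbf S$ [23]. So the function exceeds its median by $C\ell\sqrt\gamma$ with probability at most $2e^{-5N}$. A $1/2$-net of at most $25^N$ unit vectors now gives
$$\|\mathbf M^{(n)}-\mathbf I\|\le C(1+\ell)\sqrt\gamma\tag{13}$$
on $\Omega_n$, outside an event of probability $2e^{-N}$.

Take $\gamma$ so small that this bound is at most $r_0/2$ and $(1+\ell)\sqrt\gamma\le1$. On the remaining event, $\varphi(\mathbf M^{(n)}\mathbf S)$ is $C(1+\ell)$-Lipschitz in $\mathbf S$ and has Frobenius norm at most $C\sqrt{NT}$. The same argument, applied to $\|\mathbf u^H\varphi(\mathbf M^{(n)}\mathbf S)\|$, gives
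$$\|\varphi(\mathbf M^{(n)}\mathbf S)\|\le C\sqrt T+C(1+\ell)\sqrt N\le C'\sqrt T,\tag{14}$$
with $C'$ independent of $\ell$. Let $\Omega_{n+1}$ be the part of $\Omega_n$ where (13) and (14) hold. This removes probability at most $4e^{-N}$.

For $\mathbf S,\mathbf S'\in\Omega_{n+1}$ and $\mathbf M=\mathbf M^{(n)}(\mathbf S)$, (14) yields
$$\tfrac1T\|\varphi(\mathbf M\mathbf S)\mathbf S^H-\varphi(\mathbf M\mathbf S')\mathbf S'^H\|_F\le C_1\|\mathbf S-\mathbf S'\|_F/\sqrt T,$$
with $C_1$ independent of $\ell$. The next iterate therefore has Lipschitz constant at most
$$\big[(1-c_0/C_0)\ell+C_1/C_0\big]/\sqrt T.$$
The choice $\ell=C_1/c_0$ closes the induction.

After $N$ steps, the increments are exponentially small. On $\Omega_N$, all later iterates therefore stay in the ball. They converge to a critical point $\hat{\mathbf M}$ of $\tilde L$ with $\|\hat{\mathbf M}-\mathbf I\|\le C\sqrt\gamma$.

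Since $L$ is invariant under row phases, differentiating $\tilde L$ along them gives $\mathrm{Re}\,\hat M_{ii}\,\mathrm{Im}\,\hat M_{ii}=0$. Thus the diagonal is real, and $\hat{\mathbf M}$ is critical for $L$. Any critical point of $L$ with real diagonal is critical for $\tilde L$, so strong convexity gives uniqueness. This proves (a).

*Step 3: A solution of (8).* Given $(a,b,w)$ near $(\delta,\delta-1,E|\varphi(s)|^2-1)$, put $\omega^2=\max(w,0)$ and compute $y$ from (6) and (7). Define
$$a'=\frac{E\{d/(1-\chi(a-d))\}}{E\{1/(1-\chi(a-d))\}},\qquad b'=E\{(a'y-\varphi(y))s^*\},$$
$$w'=E|a'y-\varphi(y)|^2-b'^2.$$
This map is continuous, and its fixed points solve (8). As $\gamma\to0$, it converges uniformly to the $C^1$ map obtained by setting $\chi=\sigma=0$ and $y=x_0s$, where $x_0=h(b)$.

The limit map depends on its input only through $x_0$. The new value $x_0'$ solves
$$a'x_0'-1/x_0'=a'x_0-E\{\varphi(x_0s)s^*\}.$$
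The value $x_0=1$ is fixed, and there the last expectation has derivative $2v-1$. The Jacobian of the limit map thus has eigenvalues $0$, $0$ and $1-2v/(\delta+1)$, none of which equals one. Its fixed point is isolated and has nonzero local degree, so it persists for small $\gamma$.

For solutions in a small neighborhood $\mathcal N$, both $\chi$ and $\Lambda$ are $O(\gamma)$. They are therefore admissible, with $\Lambda<1$, for small $\gamma$. After shrinking $\mathcal N$ and $\gamma_0$, the limiting singular value law of $\mathbf M_0-\mathbf I$ is supported in $[0,r_0/2]$.

*Step 4: Identification.* Take any such solution and the matrix $\mathbf M$ of Theorem 1. Obtain $\mathbf M'$ by clipping the singular values of $\mathbf M-\mathbf I$ at $r_0$. By Lemma 2, $\|\mathbf M'-\mathbf M\|_F=o(\sqrt N)$.

The gradient is Lipschitz in the Frobenius norm among matrices with bounded inverse. Since $m_0$ is real, claims (i) and (ii) give $\|\nabla\tilde L(\mathbf M')\|_F=o(\sqrt N)$. Strong convexity on the ball then yields
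$$\|\hat{\mathbf M}-\mathbf M\|_F=o(\sqrt N).$$
The limits in (ii) therefore hold for $\hat{\mathbf M}$. By (A2) and (5), the two Hessians differ by $o(1)$ in normalized Hilbert–Schmidt norm, so (iii) holds as well. Finally, $|m_0-1|\le r_0/2$, which gives (10). ∎

## B. REFERENCES

[1] H. Li and T. Adalı, "Stability analysis of complex maximum likelihood ICA using Wirtinger calculus," in *Proc. ICASSP*, 2008.

[2] S.-I. Amari, T. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, 1997.

[3] B. Loesch and B. Yang, "Cramér–Rao bound for circular and noncircular complex independent component analysis," *IEEE Trans. Signal Processing*, vol. 61, 2013.

[4] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[5] S. S. Vempala and Y. Xiao, "Max vs min: Tensor decomposition and ICA with nearly linear sample complexity," arXiv:1412.2954, 2014.

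[6] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228, 2026.

[7] C. Wang and Y. M. Lu, "The scaling limit of high-dimensional online independent component analysis," in *Proc. NIPS*, 2017.

[8] E. I. Genc, S. Demir, and Z. Dogan, "Learnability and competition in high-dimensional multi-component ICA," arXiv:2605.08552, 2026.

[9] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[10] P. Sur and E. J. Candès, "A modern maximum-likelihood theory for high-dimensional logistic regression," *Proc. Natl. Acad. Sci.*, vol. 116, 2019.

[11] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[12] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

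[13] Z. Xue, X. Yuan, and Y. Yang, "Turbo-type message passing algorithms for compressed robust principal component analysis," *IEEE J. Sel. Topics Signal Process.*, vol. 12, 2018.

[14] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[15] K. Ahn, D. Medarametla, and A. Potechin, "Graph matrices: Norm bounds and applications," arXiv:1604.03423.

[16] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," arXiv:2404.07881, 2024.

[17] J. Pennington and P. Worah, "Nonlinear random matrix theory for deep learning," in *Proc. NIPS*, 2017.

[18] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[19] R. B. Dozier and J. W. Silverstein, "On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices," *J. Multivariate Anal.*, vol. 98, 2007.

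[20] U. Haagerup and F. Larsen, "Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras," *J. Funct. Anal.*, vol. 176, 2000.

[21] Z. D. Bai and Y. Q. Yin, "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix," *Ann. Probab.*, vol. 21, 1993.

[22] A. Nica and R. Speicher, "On the multiplication of free N-tuples of noncommutative random variables," *Amer. J. Math.*, vol. 118, 1996.

[23] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
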